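# On the Borel sum of the backward error series of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes gradient descent by a vector field that is a power series in the learning rate $h$. The principal flow of Rosca et al. sums the terms that contain only the gradient and the Hessian. We sum the whole series.

For every polynomial loss of degree at least three, the series diverges at almost every point. Nevertheless, it is Borel summable near a minimum of an analytic loss, and its sum is a flow that reproduces gradient descent with no error. The minimum may lie on a manifold of minima. We assume that the Hessian is nondegenerate across this manifold and that its positive eigenvalues are non-resonant. With $\lambda_0$ the largest eigenvalue, the result holds up to any fixed learning rate below $1/\lambda_0$, on a neighborhood depending on that rate.

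In the same sense, the expansion in $h$ of the minimum selected by gradient descent sums to the true limit below the edge of stability $2/\lambda_0$. Both results cover the entire training run of analytic networks in the lazy regime with a positive definite, non-resonant tangent kernel. We also identify the complex principal flow as the leading term of the analytic continuation of the sum. For generic polynomial losses, the boundary of the stability region is a natural boundary for this continuation.

## 1 Introduction

This work asks whether the series produced by backward error analysis (BEA), taken as a whole, defines a flow that follows gradient descent exactly. Its first term is the negative gradient flow (NGF), and its second gives implicit gradient regularization (Barrett and Dherin, 2021). Rosca et al. (2023) proposed to look for the function of the learning rate that the series represents. They did so for one infinite family of terms and obtained the principal flow (PF). They left the remaining *non-principal* terms to future work.

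The difficulty is that a divergent series is the expansion of infinitely many functions, and the classical theory only truncates it. We show that Borel summation selects the right function near non-resonant minima. To our knowledge, this is the first Borel summability theorem for the backward error series of a general class of nonlinear systems in several dimensions.

The paper is organized as follows.

- In Section 2 we prove that the series diverges almost everywhere for every polynomial loss of degree at least three.
- In Section 3 we introduce **the Borel flow**. For every analytic loss, we relate the Borel transform of the series to the NGF in complex time. Near regular non-resonant minima we prove that the Borel flow exists and is exact.
- In Section 4 we show, near the same minima, that implicit regularization summed to all orders gives the solution found by gradient descent. We apply this to lazy networks.
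- In Section 5 we continue the Borel flow to larger learning rates, where it becomes complex, and identify where the continuation ends for generic polynomial losses.

All proofs are in Appendix A.

**Notation.** The loss $E$ is real analytic in $\theta\in\mathbb R^D$ and is extended holomorphically to an open set $\Omega\subset\mathbb C^D$. We write $f_0=-\nabla E$, $H=\nabla^2E$, and $\varphi_t$ for the flow of $f_0$. One gradient descent step is $G_h(\theta)=\theta+hf_0(\theta)$. The positive constants $c,C$ may change from line to line.

## 2 Continuous time models from backward error analysis

BEA constructs the unique formal series

$$\tilde f=f_0+hf_1+h^2f_2+\cdots \tag{1}$$

whose time-$h$ map agrees with $G_h$ to every order in $h$ (Hairer et al., 2006). Rosca et al. (2023) showed that $f_n$ equals $-H^n\nabla E/(n+1)$ plus terms with third or higher derivatives of $E$. Summing the former gives the vector field of the PF,

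$$P_h=\frac{\log(I-hH)}{hH}\,\nabla E .$$

### 2.1 Limitations of the series

For a quadratic loss, (1) converges to $P_h$ when $h$ is small. Among polynomial losses, higher degree always forces divergence.

**Theorem 2.1.** *Let $E$ be a real polynomial of degree at least three. For Lebesgue almost every $\theta\in\mathbb R^D$, the series $\sum_n h^nf_n(\theta)$ has radius of convergence zero.*

The theorem applies, for instance, to deep linear networks with squared loss and nonzero inputs. Optimal truncation gives a one-step error $O(e^{-c/h})$ (Neishtadt, 1984; Hairer and Lubich, 1997). That bound requires small $h$, and at a fixed learning rate it does not tend to zero as terms are added.

### 2.2 Borel summation

**Definition 2.1.** The *Borel transform* of $\sum a_nh^n$ is $\hat a(\zeta)=\sum a_n\zeta^n/n!$. The series is **Borel summable with rate $\Lambda$** if $\hat a$ converges near $0$, continues holomorphically to a neighborhood of $[0,\infty)$, and satisfies $|\hat a(\zeta)|\le Ce^{\Lambda\zeta}$ for $\zeta\ge0$. Its *Borel sum* is

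$$\frac1h\int_0^\infty e^{-\zeta/h}\,\hat a(\zeta)\,d\zeta,\qquad \operatorname{Re}(1/h)>\Lambda .$$

Summability *on a set* of points $\theta$ means that these conditions hold uniformly in $\theta$. On a complex open set we also require $\hat a$ to be holomorphic in $\theta$.

The sum at $\theta$ depends only on the coefficients at that point, and it equals the ordinary sum for small $h$ when the series converges. The principal terms have Borel transform $-\frac{e^{\zeta H}-I}{\zeta H}\nabla E$ and Borel sum $P_h$. Borel summation therefore extends the construction of the PF.

## 3 The Borel flow

We write $\hat f(\zeta,\theta)$ for the Borel transform of (1). When the Borel sum exists we denote it by $F_h$ and call $\dot\theta=F_h(\theta)$ **the Borel flow**. Its existence requires both the continuation of $\hat f$ and a bound on its growth.

### 3.1 The Borel transform and the gradient flow in complex time

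The continuation needs no assumption beyond analyticity of the loss.

**Theorem 3.1.** *Let $T\subset\mathbb C$ be bounded, open, convex and symmetric about $0$. Suppose that $t\mapsto\varphi_t(\theta^\circ)$ continues holomorphically, with values in $\Omega$, to a neighborhood of $\overline T$.*

*(i) The transform $\hat f(\zeta,\theta)$ is holomorphic for $\zeta\in2\pi i\,T$ and $\theta$ near $\theta^\circ$.*

*(ii) If $T$ contains $i\tau$ with $\tau>0$, the time-$h$ map of the field $\frac1h\int_0^{2\pi\tau}e^{-\zeta/h}\hat f(\zeta,\cdot)\,d\zeta$ differs from $G_h$ by $O(e^{-2\pi\tau/h})$ near $\theta^\circ$, as $h\to0^+$.*

The positive $\zeta$ axis thus corresponds to the NGF in imaginary time. If that flow never leaves $\Omega$, the series determines flows with error $O(e^{-A/h})$ for every $A$.

### 3.2 Exactness around minima

**Definition 3.1.** A point $\theta^*$ is a **regular minimum** if its Hessian has $d\ge1$ positive eigenvalues $\lambda_0\ge\dots\ge\lambda_{d-1}$ and $\theta^*$ lies on a real analytic manifold $M$ of critical points of dimension $D-d$. It is **non-resonant** if these eigenvalues are distinct and none is a sum of two or more of them, with repetitions allowed.

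Regular minima include the interpolating solutions of overparametrized least squares problems at which the Jacobian has full row rank. Non-resonance excludes a locally finite union of hyperplanes from the space of positive eigenvalues.

**Theorem 3.2.** *Let $\theta^*$ be a regular non-resonant minimum and let $\Lambda>\lambda_0$. There are real neighborhoods $U'\subset U$ of $\theta^*$ and a constant $C$ such that:*

*(i) the series (1) is Borel summable with rate $\Lambda$ on $U$;*

*(ii) for every $0<h<1/\Lambda$, the field $F_h$ is real analytic on $U$ and its time-$h$ map equals $G_h$ on $U'$;*

*(iii) for the same $h$, $\;|F_h-P_h|\le C|\nabla E|^2$ on $U$.*

*If $d=D$, then (i) holds on a complex neighborhood.*

The non-principal terms therefore have a sum, which is quadratically small in the gradient and accounts for the entire error of the PF.

**Remark 3.1.** The threshold $1/\lambda_0$ is optimal. At that learning rate $DG_h(\theta^*)$ is singular, so $G_h$ is not the time-$h$ map of any $C^1$ flow.

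**Our approach.** We linearize $G_h$ around $M$ for complex $h$. This requires dividing by the numbers $(\mu^\alpha-\mu_j)/h$, where $\mu_j=1-h\lambda_j$. These divisors vanish at complex learning rates arbitrarily close to zero. We show that they are bounded below for small $h$ in the discs $\operatorname{Re}(1/h)>\Lambda$ with $\Lambda>\lambda_0/2$. Such discs exhaust the stability region $|1-h\lambda_0|<1$, and they are also the domains on which Borel integrals converge. A separate argument, which uses that the Hessian spectrum is real, excludes singularities of the sum in the rest of the disc $\operatorname{Re}(1/h)>\lambda_0$.

### 3.3 Away from minima

Summability at a distant point can be deduced from the single NGF trajectory through it.

**Theorem 3.3.** *Let $E$ be entire. Suppose that the NGF from $\theta^\circ\in\mathbb R^D$ converges to a regular minimum whose positive eigenvalues are linearly independent over $\mathbb Q$. Suppose also that $t\mapsto\varphi_t(\theta^\circ)$ extends to a bounded holomorphic function on $\operatorname{Re}t>0$. Then (1) is Borel summable, with some rate, on a real neighborhood of $\theta^\circ$. For all small $h>0$, the time-$h$ map of $F_h$ equals $G_h$ near $\theta^\circ$.*

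Both resonances and singularities in imaginary time can obstruct summability.

**Proposition 3.4.** *(i) There is an entire loss on $\mathbb R^2$ with a minimum of Hessian eigenvalues $2$ and $1$ such that (1) is not Borel summable on any complex neighborhood of that minimum.*

*(ii) For $E=\frac14(\theta^2-1)^2$, the series (1) is Borel summable on a complex neighborhood of every real $\theta$ with $\theta^2\neq\frac12$. It is not Borel summable on any complex neighborhood of $1/\sqrt2$.*

The loss in (ii) describes one mode of a two-layer linear network with tied weights. The obstruction occurs exactly when the mode is half learned.

## 4 Predicting the solution selected by gradient descent

On a manifold of minima, the learning rate affects which minimum is reached. BEA expresses this effect as a series $\sum h^nc_n(\theta)$, the formal first integral of $\tilde f$ that is the identity on $M$:

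$$c_0(\theta)=\lim_{t\to\infty}\varphi_t(\theta),\qquad c_n(\theta)=\int_0^\infty\sum_{k=1}^n(Dc_{n-k}\,f_k)(\varphi_t(\theta))\,dt. \tag{2}$$

Here $c_0$ is the solution found by the NGF and $hc_1$ is the shift caused by implicit gradient regularization. All coefficients are computed along the NGF.

**Theorem 4.1.** *Let $\theta^*$ be a regular non-resonant minimum and let $\Lambda>\lambda_0/2$. On a real neighborhood of $\theta^*$, the series $\sum h^nc_n$ is Borel summable with rate $\Lambda$, and*

$$\lim_{t\to\infty}G_h^t(\theta)=\frac1h\int_0^\infty e^{-\zeta/h}\,\hat c(\zeta,\theta)\,d\zeta\qquad\text{for all }0<h<1/\Lambda .$$

This range is twice that of Theorem 3.2. It includes learning rates at which the iterates oscillate, and it comes arbitrarily close to the edge of stability (Cohen et al., 2021).

**Neural networks.** Let $g(\theta)\in\mathbb R^d$ collect the training outputs of any analytic network, centered so that $g(\theta_0)=0$ at initialization. In the lazy regime of Chizat et al. (2019), the outputs are multiplied by a large factor $\kappa$ and the loss is $E=\frac1{2\kappa^2}|\kappa g(\theta)-y|^2$.

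**Corollary 4.1.** *Suppose that the tangent kernel $Dg(\theta_0)Dg(\theta_0)^T$ is positive definite with non-resonant eigenvalues, the largest being $\lambda_0$. Fix $y$ and $\Lambda>\lambda_0/2$. For all sufficiently large $\kappa$ and all $0<h<1/\Lambda$, gradient descent from $\theta_0$ converges to the Borel sum of $\sum h^nc_n(\theta_0)$. If $\Lambda>\lambda_0$, the Borel flow from $\theta_0$ also passes through the $t$-th iterate at time $th$, for every $t\in\mathbb N$.*

The threshold on $\kappa$ depends on $\Lambda$, the network and the data. We do not claim uniformity in width or sample size.

## 5 The Borel flow, the principal flow and the edge of stability

For $h>1/\lambda_0$ the PF is complex, and it is natural to ask what connects it to the real series (1). The connection is analytic continuation in the learning rate.

Put $\mu_i=1-h\lambda_i$ for $i<d$, $\mu_d=1$, and $\mu^\alpha=\prod_{i<d}\mu_i^{\alpha_i}$. Let $\mathcal S=\{h\in\mathbb C:|1-h\lambda_0|<1\}$ be the stability region. Let $\mathcal X\subset\mathcal S$ be the countable set on which some $\mu_i$ vanishes, or $\mu^\alpha=\mu_j$ for some $|\alpha|\ge2$ and $j\le d$.

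**Theorem 5.1.** *Let $\theta^*$ be a regular non-resonant minimum.*

*(i) The germ of $F_h$ at $\theta^*$ continues analytically in $h$ along every path in $\mathcal S\setminus\mathcal X$, and its time-$h$ map remains $G_h$. At a real $h\in(1/\lambda_0,2/\lambda_0)\setminus\mathcal X$, continuation through the lower half-plane gives $P_h+O(|\nabla E|^2)$, with the branch $\log(-1)=i\pi$.*

*(ii) Suppose that $E$ is a polynomial of degree at least three whose top homogeneous part has no critical point in $\mathbb C^D\setminus\{0\}$. Then no such continuation extends holomorphically to a neighborhood of $(h_0,\theta^*)$ for any $h_0\in\partial\mathcal S$.*

The condition in (ii) is generic among polynomials of a given degree. The three regimes distinguished by Rosca et al. are thus visible in one analytic function. The Borel integral converges in the real stable regime, the complex stable regime lies past a logarithmic branch point, and under (ii) the edge of stability lies on a natural boundary.

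## 6 Future work

**Large networks.** Our neighborhoods shrink as the spectrum approaches a resonance, and large Hessians have many near-resonances. Bounds that account for the size of the resonant third derivatives could be much better.

**Feature learning.** In Proposition 3.4(ii), the Borel sums on the two sides of a learning transition do not join analytically. We have not determined their mismatch, or how such mismatches accumulate during training.

## 7 Related work

**Modified flows for deep learning.** Barrett and Dherin (2021) and Miyagawa (2022) study finite orders of (1), while Rosca et al. (2023) sum its principal part. Central flows (Cohen et al., 2025), rod flow (Regis and Chewi, 2026) and edge flow (Marion, 2026) approximate sustained oscillations at the edge of stability. Our exactness results concern learning rates below that threshold.

**Exponentially accurate flows.** The bound $O(e^{-c/h})$ goes back to Neishtadt (1984), and Gelfreich and Vieiro (2024) give a recent explicit version. For averaging, Ramis and Schäfke (1996) and Treschev (1997) relate the exponent to complex time. Their work anticipates the exponent in Theorem 3.1(ii). Our contribution there is the domain of the Borel transform, which lets the series itself attain that exponent. Fruchard and Schäfke (2001) study analytic solutions of difference equations with small step. Our use of the Euler–Maclaurin formula in the Borel plane is close to that of Costin and Garoufalidis (2008).

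**Iteration theory.** For a fixed contraction, obtaining a flow by linearization is classical (Sternberg, 1957), and we use the parametrization method in the form of Cabré et al. (2003). What is new in Theorem 3.2 is that this flow is the Borel sum of (1). For a monomial loss in one variable, (1) reduces to the iterative logarithm of a parabolic map. Its divergence is due to Szekeres (1964) and Baker (1964), and its summation theory to Écalle (1981). Polynomial inequalities were used to prove general divergence in other problems by Pérez-Marco (2001). Marmi and Sauzin (2003) study summability and natural boundaries in the multiplier for a linear cohomological equation in one variable. Lemma A.1 is a variant of the Nevanlinna–Sokal criterion (Sokal, 1980).

## 8 Conclusion

The backward error series of gradient descent diverges almost everywhere for every polynomial loss of degree at least three. Near regular non-resonant minima of analytic losses, it still contains an exact description of the algorithm. Borel summation recovers the trajectory below $1/\lambda_0$ and the selected minimum below $2/\lambda_0$, and the principal flow is the leading term of the resulting field.

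## A Proofs

### A.1 Divergence: proof of Theorem 2.1

We use two published results.

- (Brudnyi and Ganzburg, 1973.) If $K$ is a subset of positive measure of a ball $B\subset\mathbb R^D$, every real polynomial $P$ of degree at most $k$ satisfies $\sup_B|P|\le(4D|B|/|K|)^k\sup_K|P|$.
- (Szekeres, 1964; Baker, 1964.) A polynomial $x+O(x^2)$ in one variable, other than the identity, is not the time-one map of a vector field $O(x^2)$ holomorphic near $0$.

Let $E_q$ be the homogeneous part of $E$ of top degree $q\ge3$. Each $f_n$ is a universal linear combination of products of $n+1$ factors $f_0$ that carry $n$ derivatives in total. Hence $\deg f_n\le k_n:=(n+1)(q-2)+1$. Moreover, the part $g_n$ of degree $k_n$ is the $n$-th coefficient of (1) for the loss $E_q$.

Suppose the radius of convergence is positive on a set of positive measure. Then there is a bounded set of positive measure on which $|f_n|\le C^{n+1}$ for all $n$. By the first result, the same bound holds on the unit ball with a larger $C$.

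Let $v$ maximize $|E_q|$ on the unit sphere, so that $\nabla E_q(v)=av$ with $a=qE_q(v)\ne0$. Chebyshev's bound on the leading coefficient of $x\mapsto f_n(xv)$ gives $|g_n(v)|\le C^{n+1}$, again with a larger $C$.

Gradient descent for $E_q$ preserves the line through $v$ and acts on it by $x\mapsto x-hax^{q-1}$. The BEA series of this map is $\sum h^nx^{k_n}\langle g_n(v),v\rangle$, which converges for $|x|<1$ and $|h|<1/C$. For small $h\neq0$ the map is therefore the time-$h$ map of a holomorphic field $O(x^2)$. This contradicts the second result. $\square$

### A.2 Complex time: proof of Theorem 3.1

**An integral equation.** Let $\Theta(t,\theta)=\varphi_t(\theta)+Y(t,\theta)$ be the formal flow of $\tilde f$, where $Y$ is a series in $h$ without constant term. Then $\tilde f=\partial_t\Theta|_{t=0}$ and $(e^{h\partial_t}-1)\Theta=hf_0(\Theta)$. Put

$$\chi(x)=\frac1{e^x-1}-\frac1x=-\frac12+\sum_{k\ge1}\Big(\frac1{x-2\pi ik}+\frac1{x+2\pi ik}\Big).$$

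Applying $h\partial_t/(e^{h\partial_t}-1)$ and integrating in $t$ gives

$$\Theta=\theta+\int_0^tf_0(\Theta)+\big[h\chi(h\partial_t)f_0(\Theta)\big]_0^t .$$

Write $f_0(\varphi_t+Y)=b(t)+a(t)Y+\mathcal N(t,Y)$ with $\mathcal N=O(Y^2)$. For $t\in T$ and $\theta$ near $\theta^\circ$, these functions are uniformly bounded and holomorphic for $Y$ in a fixed ball. The Volterra operator $\mathcal V=(I-\int_0^ta)^{-1}$, with integration along segments, is bounded in the supremum norm. We obtain

$$Y=\mathcal V\Big(\int_0^t\mathcal N+\big[h\chi(h\partial_t)(b+aY+\mathcal N)\big]_0^t\Big). \tag{3}$$

This equation determines the coefficients of $Y$ recursively.

**Proof of (i).** For $\psi=\sum_{n\ge1}\psi_n(t)h^n$, put $\check\psi=\sum\psi_n\zeta^{n-1}/(n-1)!$. Products become convolutions in $\zeta$. Expanding the partial fractions of $\chi$ shows that $h\chi(h\partial_t)b$ becomes $K_\zeta b$ and that $h\chi(h\partial_t)\psi$ becomes $\int_0^\zeta K_s\check\psi(\zeta-s,\cdot)\,ds$, where

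$$(K_su)(t)=-\frac{u(t)}2-\sum_{k\ge1}\frac{u\big(t+\frac s{2\pi ik}\big)-u\big(t-\frac s{2\pi ik}\big)}{2\pi ik}.$$

Let $\|\cdot\|_T$ be the real norm on $\mathbb C$ with open unit ball $T$, and let

$$\mathcal D=\{(\zeta,t):\|\zeta/2\pi i\|_T+\|t\|_T<1\}.$$

Take $(\zeta,t)\in\mathcal D$ and $s\in[0,\zeta]$. The slice of $\mathcal D$ over $\zeta-s$ contains all the points $t\pm s/(2\pi ik)$ and a disc of radius $c|s|$ about $t$. By the Schwarz lemma, the $k$-th numerator above is at most $C/k$ times the supremum of $|u|$ on this slice. Thus $|K_su(t)|$ is at most $C$ times that supremum.

For $\check\psi$ holomorphic on $\mathcal D$, define

$$\|\psi\|_\nu=\frac{2\pi}\nu\sup_{\mathcal D}\,(1+\nu^2|\zeta|^2)e^{-\nu|\zeta|}|\check\psi| .$$

This norm is submultiplicative, because

$$\int_{\mathbb R}\frac{ds}{(1+\nu^2s^2)(1+\nu^2(x-s)^2)}=\frac{2\pi}{\nu(4+\nu^2x^2)}.$$

Since $(1+x^2)e^{-x}\le1$ for $x\geq0$, the bound on $K_s$ shows that $h\chi(h\partial_t)b$ has norm $O(1/\nu)$. It also shows that $h\chi(h\partial_t)$ has operator norm $O(1/\nu)$. The other linear operations in (3) are bounded independently of $\nu$, and $\mathcal N$ is of second order.

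For large $\nu$, equation (3) is therefore a contraction on a ball of radius $O(1/\nu)$. Its solution $\check Y$ is holomorphic on $\mathcal D$ and in $\theta$, and its expansion in $\zeta$ is the formal solution. Part (i) follows from $\partial_\zeta\hat f=\partial_t\check Y|_{t=0}$.

**Proof of (ii).** Put $A=2\pi\tau$. For a series $\psi$ with constant term $\psi_0$, let $\mathcal L\psi=\psi_0+\int_0^Ae^{-\zeta/h}\check\psi\,d\zeta$. Integration by parts shows that $\mathcal L\tilde f$ differs from the field in (ii) by $O(e^{-A/h})$.

The operator $\mathcal L$ commutes with derivatives in $t$ and $\theta$, and it is multiplicative up to $O(e^{-A/h})$. The formal identity $\partial_t\Theta=D_\theta\Theta\,\tilde f$ therefore holds for $\mathcal L\Theta$ and $\mathcal L\tilde f$ with that error, for small $|t|$. Let $\gamma$ be the solution for the field in (ii) with $\gamma(0)=\theta$. Differentiating $s\mapsto\mathcal L\Theta(h-s,\gamma(s))$ gives

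$$\gamma(h)=\mathcal L\Theta(h,\theta)+O(e^{-A/h}).$$

It remains to use the formal identity $\Theta(h,\theta)=G_h(\theta)$. Expand $\Theta=\sum_jt^j\Theta_j$. For some $\rho>0$, the constant term of $\Theta_j$ and the values of $\check\Theta_j$ on $[0,A]$ are $O(\rho^{-j})$. Comparing the domains of the integrals gives, for $j\ge1$,

$$|h^j\mathcal L\Theta_j-\mathcal L(h^j\Theta_j)|\le C\rho^{-j}\int_A^\infty e^{-\zeta/h}\Big(\frac{\zeta^{j-1}}{(j-1)!}+\frac{\zeta^j}{j!}\Big)d\zeta .$$

These errors sum to $O(e^{-A/h})$ when $h<\rho/2$. Since $\sum_j\mathcal L(h^j\Theta_j)=\mathcal LG_h=G_h+O(e^{-A/h})$, the proof is complete. $\square$

### A.3 A summation lemma

For fixed $\Lambda,\varepsilon_1>0$, put

$$\mathcal H_N=\{|h|<\varepsilon_1,\ \operatorname{Re}(1/h)>\Lambda\}\cup\{|h|<\varepsilon_1/N\}.$$

**Lemma A.1.** *For $N\ge N_0\ge2$, let $\Phi^N$ be holomorphic on $\mathcal H_N$. Suppose that $\Phi^{N_0}$ is bounded and that $|\Phi^N-\Phi^{N-1}|\le C\varrho^N$ on $\mathcal H_N$, with $\varrho<1$. Then the Taylor coefficients of $\Phi^N$ at $0$ converge to those of a Borel summable series $\sum a_nh^n$. Its sum is $\Phi=\lim\Phi^N$ when $\operatorname{Re}(1/h)$ is large.*

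*If $\Phi$ extends to a bounded holomorphic function on $\operatorname{Re}(1/h)>\Lambda$, the series is summable with every rate $\Lambda'>\Lambda$, and its sum is this extension. The bounds are uniform in any parameter in which the hypotheses are uniform.*

**Proof.** Let $\Delta_{N_0}=\Phi^{N_0}$, $\Delta_N=\Phi^N-\Phi^{N-1}$ and $R=\max(\Lambda,1/\varepsilon_1)$. As a function of $w=1/h$, $\Delta_N$ is holomorphic on and outside the boundary $\Gamma_N$ of $\{|w|\le2RN,\ \operatorname{Re}w\le2R\}$, including at infinity. Its Borel transform is the entire function

$$\hat\Delta_N(\zeta)=\frac1{2\pi i}\oint_{\Gamma_N}e^{w\zeta}\Delta_N(1/w)\frac{dw}w .$$

If $x\ge0$ and $|\zeta-x|\le\delta$, this is at most $CN\varrho^Ne^{2RN\delta}e^{2Rx}$ in modulus. Choose $\delta$ with $\varrho e^{2R\delta}<1$. Then $\hat a=\sum_N\hat\Delta_N$ converges locally uniformly within distance $\delta$ of $[0,\infty)$, with growth $O(e^{2Rx})$.

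The Borel sum of $\Delta_N$ is $\Delta_N$ for small $h>0$, hence for $\operatorname{Re}w>2R$ by continuation. Summing over $N$ proves the first part.

Next, $|\Delta_N(h)-\Delta_N(0)|\le CN\varrho^N|h|$ on $\mathcal H_N$. This is the Schwarz lemma if $|h|<\varepsilon_1/N$, and follows from boundedness otherwise. Thus $(\Phi(1/w)-a_0)/w=O(|w|^{-2})$ on $\operatorname{Re}w>\Lambda$. This function is the Laplace transform of $\hat a-a_0$. Moving the inversion contour to $\operatorname{Re}w=\Lambda'$ gives $|\hat a(\zeta)|\le Ce^{\Lambda'\zeta}$, and the identity theorem identifies the sum. $\square$

### A.4 Linearizing gradient descent uniformly in the learning rate

Let $\theta^*$ be a regular non-resonant minimum. Parametrize $M$ by $m(p)$, with $m(0)=\theta^*$. The Hessian $H(p)$ at $m(p)$ has rank $d$, with real analytic eigenpairs $\lambda_i(p),u_i(p)$ for $i<d$. Extend these holomorphically in $p$. Set $\lambda_d(p)=0$ and $\mu_j=1-h\lambda_j(p)$, and write

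$$f_0(m(p)+x)=-H(p)x+R_p(x),\qquad R_p(x)=O(|x|^2).$$

We seek a series

$$W_h(p,z)=m(p)+\sum_{i<d}z_iu_i(p)+\sum_{|\alpha|\ge2}W_\alpha(h,p)z^\alpha\quad\text{with}\quad G_h(W_h(p,z))=W_h(p,\mu z),$$

where $\mu z=(\mu_iz_i)_{i<d}$. Comparing coefficients gives the recursion

$$L_\alpha W_\alpha=[R_p(W_h-m)]_\alpha,\qquad L_\alpha=\frac{\mu^\alpha-1}h\,I+H(p). \tag{4}$$

The eigenvalues of $L_\alpha$ are among the numbers $\delta_{\alpha j}=(\mu^\alpha-\mu_j)/h$, $j\le d$, and its spectral projections are bounded. The recursion is meaningful at $h=0$, where it expresses

$$\varphi_t(W_0(p,z))=W_0(p,e^{-t\lambda(p)}z). \tag{5}$$

Define

$$\mathcal P_\infty=\Big\{|h|<\varepsilon,\ |p|<\varepsilon,\ \operatorname{Re}\tfrac1h>\Lambda,\ |\operatorname{Im}p|<\varepsilon\tfrac{\operatorname{Re}h}{|h|}\Big\},\qquad \mathcal P_N=\mathcal P_\infty\cup\{|h|<\varepsilon/N,\ |p|<\varepsilon\}.$$

**Lemma A.2.** *Let $\Lambda>\lambda_0/2$. There is $c>0$ such that the following holds for small $\varepsilon$ and all $k=|\alpha|\ge2$. We have $|\delta_{\alpha j}|\ge ck$ if $|h|<\varepsilon/k$ and $|p|<\varepsilon$. We have $|\delta_{\alpha j}|\ge c\min(k,\operatorname{Re}(1/h))$ on $\mathcal P_\infty$.*

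**Proof.** Non-resonance and positivity give $|\lambda_j-\alpha\cdot\lambda|\ge ck$ at $p=0$. For $k|h|\le1$,

$$\delta_{\alpha j}=\lambda_j(0)-\alpha\cdot\lambda(0)+O(k\varepsilon+k^2|h|).$$

So there is $\eta\in(0,1)$ such that $|\delta_{\alpha j}|\ge ck$ whenever $k|h|\le\eta$ and $\varepsilon$ is small.

Now let $(h,p)\in\mathcal P_\infty$ and $k|h|>\eta$. The restriction on $\operatorname{Im}p$ gives $\operatorname{Re}(h\lambda_i(p))=(\lambda_i(0)+O(\varepsilon))\operatorname{Re}h$. Also $|h|^2<\operatorname{Re}h/\Lambda$ and $2\lambda_i(0)-\lambda_i(0)^2/\Lambda>0$. Expanding $|\mu_i|^2$ therefore gives constants $c_1,C_1$, independent of small $\varepsilon$, with

$$e^{-C_1\operatorname{Re}h}\le|\mu_i|\le e^{-c_1\operatorname{Re}h}\qquad(i<d).$$

Since $k>\eta/\varepsilon$, we may assume $k\ge2C_1/c_1$. Then

$$|\mu_j|-|\mu^\alpha|\ge c\min(1,k\operatorname{Re}h)\ge c\eta\,\frac{\operatorname{Re}h}{|h|}.$$

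Dividing by $|h|$ gives $|\delta_{\alpha j}|\ge c\eta\operatorname{Re}(1/h)$. $\square$

For a polyradius $r$, we use the algebra norm $\|V\|_r=\sum|V_\alpha|r^\alpha$. Let $W^N_h$ be the truncation of $W_h$ at degree $N$ in $z$.

**Lemma A.3.** *Consider either of the following cases.*

*(a) $\Lambda>\lambda_0/2$ is arbitrary and $r$ is sufficiently small.*

*(b) $E$ is entire, $\|W_0(0,\cdot)\|_r<\infty$, and $\Lambda$ is sufficiently large.*

*Then there are $\varepsilon,N_0,C$ such that $\|W^N_h\|_r+\|R_p(W^N_h-m)\|_r\le C$ on $\mathcal P_N$ for $N_0\le N\le\infty$.*

**Proof.** Let $\mathcal T^N_{h,p}$ multiply the coefficient of $z^\alpha$ by $L_\alpha^{-1}$ for $2\le|\alpha|\le N$, and by zero otherwise. The nonlinear part $V$ of $W_h^N$ is the unique formal solution of

$$V=\mathcal T^N_{h,p}\,R_p\Big(\sum z_iu_i(p)+V\Big).$$

By Lemma A.2 the operators $\mathcal T^N_{h,p}$ are uniformly bounded. In case (a), the equation is a contraction on a ball of radius $O(|r|^2)$.

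In case (b), the multipliers of degree above $k_0$ are $O(1/\min(k_0,\Lambda))$, and the finitely many others are continuous at $(0,0)$. Hence $\mathcal T^N_{h,p}$ is as close as we wish to $\mathcal T^\infty_{0,0}$ in operator norm when $\Lambda,N$ are large and $\varepsilon$ is small.

The operator $\mathcal T^\infty_{0,0}$ is compact, since its multipliers tend to zero. Multiplication by $DR_0(W_0-m)$ raises the order of vanishing in $z$. So $I-\mathcal T^\infty_{0,0}DR_0(W_0-m)$ is injective, and therefore invertible. The implicit function theorem, with $p$ and the operator as parameters, gives the bound. $\square$

**Proposition A.4.** *In case (a), let $z^\circ=0$. In case (b), let $z^\circ$ be real with $|z_i^\circ|<r_i$, and enlarge $\Lambda$ if necessary. On a real neighborhood of $\theta^\circ=W_0(0,z^\circ)$, there are functions $F^N(h,\theta)$ and $\Pi^N(h,\theta)$ satisfying the first hypotheses of Lemma A.1 uniformly in $\theta$. Their limits satisfy*

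$$F(h,W_h(p,z))=\sum_{i<d}\frac{\log\mu_i}h\,z_i\,\partial_{z_i}W_h(p,z),\qquad \Pi(h,W_h(p,z))=m(p). \tag{6}$$

*The limiting series of $F^N$ is (1). In case (a), that of $\Pi^N$ has the coefficients (2). If $d=D$, the neighborhood can be complex.*

**Proof.** *Dependence on $h$.* Lemmas A.2 and A.3 give $|W_\alpha|\le Cr^{-\alpha}$ on $\mathcal P_k$, where $k=|\alpha|$. Let $\mathcal P'_k$ be defined with $\varepsilon/2$ in place of $\varepsilon$. On this set,

$$|W_\alpha(h,p)-W_\alpha(0,p)|+|\partial_pW_\alpha(h,p)-\partial_pW_\alpha(0,p)|\le Ck^2|h|\,r^{-\alpha}. \tag{7}$$

For $|h|<\varepsilon/2k$, this follows from Cauchy estimates on $\{|h|<\varepsilon/k,\ |p|<\varepsilon\}$. Otherwise we use a ball in $p$ of radius $\varepsilon\Lambda|h|/2$, together with $1/|h|\le Ck^2|h|$.

*Inverting $W_h^N$.* Write $\xi=(p,z)$ and $\xi^\circ=(0,z^\circ)$. The matrix $J=D_\xi W_0(\xi^\circ)$ is invertible. This is clear when $z^\circ=0$, and follows in general from (5) with large $t$.

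Take a small complex ball $B$ about $\xi^\circ$. By (7), for large $N$ and small $|h|$, the map

$$\xi\mapsto\xi-J^{-1}(W_h^N(\xi)-\theta)$$

is $\frac12$-Lipschitz on the convex set $B_h^N=\{\xi\in B:(h,p)\in\mathcal P_N'\}$. For $h=0$ and $\theta$ near $\theta^\circ$, it has a fixed point $(p_0,z_0)$ near $\xi^\circ$, which is real if $\theta$ is real.

Start the iteration for general $h$ at this point. By (7), the first step has length at most $C|h||z_0|^2$, so the iterates move by at most twice that. They remain in $B^N_h$ if $|h|<\varepsilon/2N$, even for complex $\theta$. For real $\theta$ they also remain there if

$$\operatorname{Re}(1/h)>\Lambda\quad\text{and}\quad4C|z_0|^2<\varepsilon\operatorname{Re}(1/h).$$

We ensure the last inequality by shrinking the neighborhood in case (a) and by enlarging $\Lambda$ in case (b). When $d=D$ there is no variable $p$ and no restriction to real $\theta$.

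For a suitable $\varepsilon_1$ we obtain a solution $\xi^N(h,\theta)$ of $W_h^N(\xi)=\theta$ that is holomorphic on $\mathcal H_N$. Define $F^N$ and $\Pi^N$ by (6), with $W_h^N$ and $\xi^N$. On $B_h^N$, the terms of degree $N$ in $W_h$ and $\partial_zW_h$ are $O(\varrho^N)$ for some $\varrho<1$, and so are their first derivatives in $\xi$. The contraction estimate gives $|\xi^N-\xi^{N-1}|\le C\varrho^N$, and the same bound follows for $F^N$ and $\Pi^N$. Letting $N\to\infty$ gives (6).

*Identifying the series.* For $|h|<\varepsilon_1/N$, the construction is valid on a fixed complex neighborhood of $\theta^\circ$. By Cauchy estimates, each Taylor coefficient in $h$ of $F^N$ and $\Pi^N$ converges there, locally uniformly with all its derivatives.

The time-$h$ map of $F^N$ sends $W_h^N(p,z)$ to $W_h^N(p,\mu z)$. By (4), it differs from $G_h$ by $h$ times the terms of degree above $N$ in $R_p(W^N_h-m)$, hence by $O(\varrho^N)$. Its Taylor coefficients in $h$ therefore converge to those of $G_h$. They are universal polynomials in the coefficients of $F^N$ and their derivatives. Thus the limiting series satisfies the equation that defines (1).

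Finally, $D_\theta\Pi^NF^N=0$, and in case (a) $\Pi^N$ is the identity on $M$. So the limiting coefficients satisfy $\sum_{k=0}^nDc_{n-k}f_k=0$. On $M$ they satisfy $c_0=\mathrm{id}$ and $c_n=0$ for $n\ge1$. Integrating along the trajectories (5) gives (2). $\square$

For small $h>0$, the field (6) is real analytic and has the solutions $t\mapsto W_h(p,\mu^{t/h}z)$. Its time-$h$ map is therefore $G_h$, and $\Pi$ is the limit of gradient descent.

### A.5 Learning rates away from zero

In the next two lemmas the eigenvalues are those at $\theta^*$. Put $\ell_j=-\log(1-h\lambda_j)$, so that $\ell_d=0$.

**Lemma A.5.** *If $\operatorname{Re}(1/h)>\lambda_0$, then $\alpha\cdot\ell-\ell_j\notin2\pi i\,\mathbb Z\setminus\{0\}$ for all $\alpha\in\mathbb N^d$ and $j\le d$.*

**Proof.** By conjugation, assume $\operatorname{Im}h\ge0$. For $0<\lambda\le\lambda_0$,

$$\ell(\lambda):=-\log(1-h\lambda)=\int_0^\lambda\frac{ds}{1/h-s}.$$

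The argument of the integrand lies in $[0,\pi/2)$ and is nondecreasing in $s$. Hence $\operatorname{Re}\ell$ is positive and increasing in $\lambda$, and $\operatorname{Im}\ell/\operatorname{Re}\ell$ is nondecreasing.

Suppose $\operatorname{Re}(\alpha\cdot\ell)=\operatorname{Re}\ell_j$. If $j=d$, then $\alpha=0$ and there is nothing to prove. Otherwise $\lambda_i\le\lambda_j$ whenever $\alpha_i>0$, and monotonicity of the ratio gives

$$0\le\operatorname{Im}(\alpha\cdot\ell)\le\operatorname{Im}\ell_j<\pi/2,$$

where the last inequality uses $|h\lambda_j|<1$. $\square$

**Lemma A.6.** *For $\operatorname{Re}(1/h)>\lambda_0$, there is a unique formal vector field $X_h$ in $\theta-\theta^*$ that vanishes at $\theta^*$, has linear part $\frac1h\log(I-hH(0))$, and has time-$h$ map $G_h$. It converges to a jointly holomorphic function near each point $(h,\theta^*)$.*

**Proof.** Use eigencoordinates of $H(0)$. Consider a nonlinear monomial of $X_h$ that has exponent $\alpha$ in the positive eigendirections and points along an eigenvector with eigenvalue $\lambda_j$. By variation of constants, it contributes to the same monomial of the time-$h$ map with the factor

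$$h\mu_j\int_0^1e^{-s(\alpha\cdot\ell-\ell_j)}ds. \tag{8}$$

All other contributions in that degree come from terms of lower degree. The factor (8) is nonzero by Lemma A.5. So the coefficients are determined recursively and are holomorphic in $h$.

Near any $h_0\in\mathcal S\setminus\mathcal X$ and $p=0$, the divisors $\delta_{\alpha j}$ are bounded below, because $\mu^\alpha\to0$ as $|\alpha|\to\infty$. The contraction in Lemma A.3(a) gives a holomorphic chart $W_h$. Formula (6) then gives a holomorphic field with time-$h$ map $G_h$. When $\operatorname{Re}(1/h_0)>\lambda_0$, this field is $X_h$ by uniqueness.

The points of $\mathcal X$ at which no $\mu_i$ vanishes are isolated. Indeed, only finitely many equations $\mu^\alpha=\mu_j$ can hold nearby, and each is a nontrivial polynomial equation in $h$. Take a small circle around such a point in $\operatorname{Re}(1/h)>\lambda_0$. On the circle, the Taylor coefficients of $X_h$ satisfy a uniform geometric bound. By the maximum principle they satisfy it inside as well. $\square$

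**Proof of Theorem 3.2.** Choose $\Lambda_1\in(\lambda_0,\Lambda)$ and apply Proposition A.4(a) with $\Lambda_1$. The set

$$\mathcal K=\{\operatorname{Re}(1/h)\ge\Lambda_1,\ |h|\ge\varepsilon_1/2\}$$

is compact, so $X_h(\theta)$ is holomorphic near $\mathcal K\times\{\theta^*\}$. It agrees with $F$ for real $h\in(\varepsilon_1/2,\varepsilon_1)$ by uniqueness, and on the whole overlap by the identity theorem. After shrinking the neighborhood of $\theta^*$, the function $F(\cdot,\theta)$ is thus holomorphic and uniformly bounded on $\operatorname{Re}(1/h)>\Lambda_1$. Lemma A.1 gives (i) and $F_h=F$. Part (ii) follows from (6) for small $h$ and from Lemma A.6 on $\mathcal K$.

For (iii), at $\theta=W_h(p,z)$ we have

$$F_h=\sum_i\frac{\log\mu_i}hz_iu_i(p)+O(|z|^2),\qquad\nabla E=\sum_i\lambda_i(p)z_iu_i(p)+O(|z|^2),$$

and $\nabla^2E=H(p)+O(|z|)$. Hence $F_h-P_h=O(|z|^2)=O(|\nabla E|^2)$, uniformly for small $h>0$. For real $h\in\mathcal K\setminus\mathcal X$, the same computation shows that $F_h-P_h$ vanishes to second order on $M$. This extends to all real $h\in\mathcal K$ by continuity, and compactness gives a uniform constant. $\square$

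**Proof of Theorem 4.1.** Now take $\Lambda_1\in(\lambda_0/2,\Lambda)$, so that $\mathcal K\subset\mathcal S$. In the coordinates $\theta=m(p)+\sum z_iu_i(p)$, gradient descent is

$$(p,z)\mapsto(p,\mu z)+O(|z|^2).$$

For $h$ near $\mathcal K$ and $\theta$ near $\theta^*$, the variable $z$ contracts at a uniform geometric rate and the increments of $p$ are summable. So $\lim_tG^t_h(\theta)$ is holomorphic and bounded there. It agrees with $\Pi$ for real $h$ in the overlap, and therefore extends $\Pi$ to $\operatorname{Re}(1/h)>\Lambda_1$. Apply Lemma A.1. $\square$

**Proof of Corollary 4.1.** The loss is $\frac12|g-\eta|^2$ with $\eta=y/\kappa$. At $\eta=0$, the point $\theta_0$ is a regular non-resonant minimum. The manifold $\{g=\eta\}$ and the functions $m,\lambda_i,u_i,R_p$ depend analytically on $\eta$. The constants of Section A.4 and of the last proof can therefore be chosen independently of small real $\eta$. The same is true in Lemma A.6, using the circles chosen at $\eta=0$.

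Theorems 3.2 and 4.1 thus hold on fixed neighborhoods of $\theta_0$. Near $\theta_0$, a step with $0<h<1/\Lambda$ multiplies $|g-\eta|$ by at most $1-ch$ and has length at most $Ch|g-\eta|$. The whole run stays within $O(|\eta|)$ of $\theta_0$, hence inside these neighborhoods for large $\kappa$. $\square$

### A.6 Distant points: proof of Theorem 3.3

Write $\theta(t)=\varphi_t(\theta^\circ)$. Local existence holds on discs of uniform radius along a bounded trajectory, so $\theta(t)$ extends boundedly to $\operatorname{Re}t\ge-\delta$ for some $\delta>0$.

Rational independence implies non-resonance, so $W_0$ is a chart near the limit of the trajectory. By (5), there are $z^\circ\in\mathbb R^d$ and $\sigma>0$ such that

$$\theta(t)=\sum_\alpha W_\alpha(0,0)\,(z^\circ)^\alpha e^{-t\,\alpha\cdot\lambda},\qquad\operatorname{Re}t\ge\sigma .$$

The sum includes the constant and linear terms and converges absolutely. Its exponents are distinct, so

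$$W_\alpha(0,0)(z^\circ)^\alpha=\lim_{S\to\infty}\frac1{2iS}\int_{\sigma-iS}^{\sigma+iS}\theta(t)e^{t\,\alpha\cdot\lambda}dt .$$

Moving the contour to $\operatorname{Re}t=-\delta$ bounds this coefficient by $Ce^{-\delta\,\alpha\cdot\lambda}$. The series $W_0(0,\cdot)$ therefore converges on $Z=\{|z_i|\le|z_i^\circ|\text{ for all }i\}$, satisfies (5) there, and maps $z^\circ$ to $\theta^\circ$.

Some $z_i^\circ$ may vanish. However, the formula $\varphi_{-\sigma}(W_0(0,e^{-\sigma\lambda}z))$, with $\sigma$ large, is defined on $Z$ and hence on a neighborhood of $Z$. It extends $W_0(0,\cdot)$ holomorphically. Thus $\|W_0(0,\cdot)\|_r<\infty$ for some $r$ with all $r_i>|z^\circ_i|$. Proposition A.4(b) and Lemma A.1 finish the proof. $\square$

### A.7 Analytic continuation: proof of Theorem 5.1

**(i)** The proof of Lemma A.6 constructs $W_h$ near every point of $\mathcal S\setminus\mathcal X$. Formula (6) continues along any path in this set once the logarithms are continued, and its time-$h$ map is $G_h$ for every choice of branches. In the lower half-plane $\operatorname{Im}\mu_i>0$, so a negative $\mu_i$ receives the argument $\pi$. The comparison with $P_h$ is the computation in the proof of Theorem 3.2(iii).

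**(ii)** Suppose such an extension exists. Choose $h\in\partial\mathcal S$ near $h_0$ for which $\mu_0\ne1$ is a root of unity, of order $s$. By the identity theorem, $F_h(\theta^*)=0$, the Jacobian of $hF_h$ has eigenvalues $\log\mu_j$, and the time-$h$ map is $G_h$.

The number $\log\mu_0$ is imaginary and nonzero, while $|\mu_j|<1$ for $0<j<d$. So the divisors $k\log\mu_0-\log\mu_j$, $k\ge2$, are bounded away from zero. The contraction used in Lemma A.3(a) gives a holomorphic curve $\gamma(z)=\theta^*+zu_0+\cdots$ with

$$hF_h(\gamma(z))=(\log\mu_0)\,z\gamma'(z).$$

Hence $G_h(\gamma(z))=\gamma(\mu_0z)$, and $G_h^s$ fixes every point of the curve.

On the other hand, the top homogeneous part of $G_h^s-\mathrm{id}$ vanishes only at the origin. The fixed points of $G_h^s$ thus form a compact algebraic subset of $\mathbb C^D$, which must be finite. This is a contradiction. $\square$

### A.8 Obstructions: proof of Proposition 3.4

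**(i)** Consider the entire loss

$$E(x,y)=\frac{x^2}2+y^2-x^2y+\sum_{N\ge8}\epsilon_N\frac{y^{N+1}}{N+1},\qquad\epsilon_N=\pm\frac1{\sqrt{N!}},$$

with signs to be chosen. Lemma A.5 and the formal construction in Lemma A.6 do not use non-resonance. Let $\gamma_N(h)$ be the coefficient of $x^{2N}\partial_y$ in $X_h$. After division by $h$, the recursion (8) is regular at $h=0$. So $\gamma_N$ is holomorphic there, and by uniqueness its Taylor series is the corresponding coefficient of (1).

Summability on a complex neighborhood would therefore give $\rho>0$ such that, by Cauchy's estimate,

$$|\gamma_N(h)|\le C\rho^{-2N}/|h|\quad\text{for all }N\text{, whenever }\operatorname{Re}(1/h)\ge C. \tag{9}$$

Assign weight $1$ to $x$ and weight $2$ to $y$. The field $x^2\partial_y$ has weight $0$, the field $xy\,\partial_x$ has weight $2$, and both $y^N\partial_y$ and $x^{2N}\partial_y$ have weight $2N-2$. The coefficients of $X_h$ are polynomials in the nonlinear coefficients of $G_h$, and by scaling they respect these weights. Hence $\gamma_N=\epsilon_Nb_N$ plus a term that depends only on $h$ and the earlier signs. Moreover, $b_N$ can be computed to first order in $\epsilon$ from the map

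$$(x,y)\mapsto\big((1-h)x,\ (1-2h)y+hx^2-h\epsilon y^N\big).$$

In the coordinate $u=y-x^2/h$, the second component is $(1-2h)u-h\epsilon(u+x^2/h)^N$. Put

$$\beta(\tau)=\frac\tau{e^\tau-1},\qquad\delta=\log\frac{(1-h)^2}{1-2h}=h^2+O(h^3),\qquad\tau_j=(N-1)\log(1-2h)+j\delta .$$

Applying (8) to each monomial $x^{2j}u^{N-j}$ and then setting $y=0$ gives

$$b_N=-\frac{h^{-N}}{1-2h}\sum_{j=0}^N(-1)^{N-j}\binom Nj\beta(\tau_j)=-\frac{N!\,(\delta/h)^N}{1-2h}\,\beta[\tau_0,\dots,\tau_N],$$

where the bracket denotes a divided difference.

Take $1/h_N=\log N+i(N-1)/\pi$. Then $\tau_j=2\pi i+O(\log N/N)$ for all $j\le N$, and $\tau_j\neq2\pi i$ by Lemma A.5. The pole of $\beta$ at $2\pi i$ contributes a term of modulus $2\pi/\prod_j|\tau_j-2\pi i|$ to the divided difference. The regular part contributes $O(1)$. Hence $|b_N(h_N)|\ge N!\,(c/\log N)^N$ for large $N$.

Choosing the signs successively, we can ensure

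$$|\gamma_N(h_N)|\ge|\epsilon_Nb_N(h_N)|\ge\sqrt{N!}\,(c/\log N)^N$$

for large $N$. This contradicts (9).

**(ii)** For $\theta\ne0$ the NGF satisfies $\varphi_t(\theta)^{-2}=1+(\theta^{-2}-1)e^{-2t}$. It is bounded and holomorphic on $\operatorname{Re}t>0$ when $\theta^2>\frac12$. Section A.6 then applies, with a complex neighborhood because $d=D=1$.

For $\theta^2<\frac12$, we run Section A.4 at the maximum $0$, where $\mu=1+h$. The second case of Lemma A.2 now follows from

$$|\mu^k-\mu|\ge|\mu|^k-|\mu|\ge(k-1)\operatorname{Re}h .$$

The rest of the construction of $F$ is unchanged. Here $W_0(z)=z/\sqrt{1+z^2}$ is holomorphic with nonzero derivative in the unit disc, and it maps $(-1,1)$ onto $\{\theta^2<\frac12\}$. This proves summability at those points.

Suppose the series were also summable on a complex neighborhood of $1/\sqrt2$. By compactness, $F_h$ would be real analytic on $[0,1]$ for small $h>0$.

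The relation $W_h((1+h)z)=G_h(W_h(z))$ extends the chart at $0$ to a nonconstant entire function. It maps $[0,\infty)$ into $[0,1)$ and tends to $1$ along this ray. The identity (6) persists along the ray, so $t\mapsto W_h(e^{at})$, with $a=\log(1+h)/h$, is a solution of the Borel flow that tends to $1$.

By (6) at the minimum, this solution equals $V(z_1e^{-bt})$ for large $t$, where $z_1\in\mathbb R$, $b>0$ and $V$ is holomorphic near $0$. The equality extends to all $t$ with large real part. Hence $W_h$ is bounded near infinity, which contradicts Liouville's theorem. $\square$
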